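# RiffleCD: Near-Random Coordinate Descent Rates from Two Sequential Scans

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate descent has its best guarantees under random sampling, while memory is fastest when read in order. SySCD compromises by randomizing over cache-line-sized buckets. We ask how much convergence must be given up for locality. Any method that works on one cache line at a time needs, in the worst case, as many line loads as fully random sampling. With two lines the picture changes. Our algorithm, RiffleCD, shuffles the data once and then, in each epoch, interleaves sequential scans of the two halves of memory from random offsets. On every positive definite quadratic it attains the randomized rate up to a factor $O(\log n)$, whereas a single scan can lose a factor $n^2$. This factor is tight for the algorithm. With a polylogarithmic cache and lines of length at most $n^{1/3}$, no data-oblivious order improves on the better of RiffleCD and random sampling by more than $O(\log\log n)$. The guarantee extends to multiple threads and smooth generalized linear models.

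## 1 Introduction

Ioannou, Mendler-Dünner and Parnell [1] identify random access to the model vector and the per-epoch shuffle as two bottlenecks of stochastic coordinate descent. They report a speedup of about two from removing the first, and a further 20% from removing the second. Their algorithm SySCD recovers much of this gain by training one *bucket* of $B$ consecutive coordinates at a time. They view $B$ as a parameter that trades convergence against hardware efficiency.

We ask whether this trade-off is inherent: *can coordinate descent read memory sequentially and still converge at the randomized rate?* Up to a logarithmic factor it can, provided that it reads two places at once.

*Setup.* As in [1], we consider

$$\min_{\alpha\in\mathbb R^n}F(\alpha),\qquad F(\alpha):=f(A\alpha)+\sum_i g_i(\alpha_i),\tag{1}$$

where $A=[x_1,\dots,x_n]$ and $f$ is convex and $\gamma$-smooth. We assume that each $g_i$ is convex and $L_i$-smooth, with $L_i+\gamma\|x_i\|^2>0$. We write $\varepsilon=F(\alpha)-\min F$ and call $n$ coordinate updates an *epoch*. A *layout* assigns the coordinates, with their columns, to memory slots.

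Problem (1) includes every quadratic with a positive definite Hessian $Q$. When $Q$ has unit diagonal, we set $\kappa=1/\lambda_{\min}(Q)$.

**Contributions.**

1. We identify three limits on local update orders, which come from the cache size, the layout, and fluctuations of a random layout (Theorem 1).
2. We propose RiffleCD, which reads memory in two sequential streams per thread and draws two random integers per epoch. It keeps one copy of the data and has no bucket-size parameter.
3. We prove that one epoch of RiffleCD matches, up to a constant, the guaranteed decrease of a damped Newton-type step with the *full* matrix $\gamma A^\top A$ (Theorem 2). On quadratics this gives $O(\kappa\log n)$ epochs per constant-factor reduction of $\varepsilon$, which is tight (Proposition 4).

## 2 Background

Independent sampling needs $O(\kappa)$ epochs per constant-factor reduction [2]. Li and Sun [3] recently proved the same for a fresh permutation in each epoch, on all smooth strongly convex functions. Their Proposition 4.1 is the fully random counterpart of our Theorem 2. Both orders jump to an unrelated address at almost every update.

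Known *sequential* orders are much slower in the worst case. Sun and Ye [4] show that cyclic descent can need $\Omega(n^2\kappa)$ epochs under every layout, and sweeping back and forth does not help [5]. Oswald and Zhou [6] prove the existence of a layout for which a suitably under-relaxed cyclic method needs $O(\lambda_{\max}(Q)\kappa)$ epochs. Here $\lambda_{\max}(Q)$ can be of order $n$.

*Block* orders lie between these extremes. Yu et al. [7] split the data randomly once and train on one block at a time. CorgiPile [8] reshuffles a buffer of several blocks for stochastic gradient descent. Tu et al. [9] show that fixed blocks can be much slower than freshly sampled ones, and Mendler-Dünner and Lucchi [10] analyze re-partitioning across workers. Our lower bounds build on the equicorrelated example used in [4, 9, 10].

We know of no earlier order that combines a bounded number of sequential streams with a rate within polylogarithmic factors of the randomized one.

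## 3 Bottleneck Analysis

We first determine what any local order must pay. Consider one thread and a quadratic with unit diagonal. An update is $\alpha_i\leftarrow\alpha_i-\omega\,\partial_iF(\alpha)$, where $\omega\in(0,1]$ may change between updates.

Memory consists of $G=n/B\ge2$ lines of $B$ slots. The cache holds $M$ lines and is initially empty. A slot can be updated only while its line is resident. The *cost* of a schedule is

$$\#\text{loads}+\#\text{updates}/B .$$

Thus a sequential epoch costs $2G$, and a fully random epoch costs $O(n)$. A schedule is *oblivious* if its loads and updated slots are chosen, possibly at random, independently of the problem and the layout. It *fails* if it ends with $\varepsilon>\varepsilon_0/4$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $\kappa\ge2$, each statement below holds for some quadratic with unit diagonal and $\lambda_{\min}=1/\kappa$.*

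*(a) Let $M=1$ and let $G$ be even. For every layout there is a starting point from which every schedule of cost at most $cn\kappa$ fails, even an adaptive one.*

*(b) Let $n\ge MB^2$. For every oblivious schedule of cost at most $cn\kappa$ there are a layout and a starting point for which it fails with probability at least $1/2$.*

*(c) Let $n$ be large, $B\le n^{1/3}$ and $M\log n\le n^{1/8}$, and let the layout be uniformly random. There is a randomized choice of starting point, depending on the layout only, for which every oblivious schedule of cost at most*

$$c\,\frac nB\,\kappa\,\min\Big\{B,\ \frac{\log n}{\log(M\log n)}\Big\}$$

*fails with probability at least $1/2$.*

The proof is in Appendix A.1. The three parts describe three bottlenecks.

**(L1) One resident line.** Training one bucket at a time can take $\Omega(B\kappa)$ epochs. This cancels the whole saving in line loads.

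**(L2) An arbitrary layout.** More cache does not help an oblivious method unless the data is first rearranged.

**(L3) Crowded lines.** Even a random layout places unusually many similar columns in some line, which forces a nearly logarithmic loss.

## 4 Algorithmic Optimizations

RiffleCD addresses (L1) with a second stream and (L2) with a single initial shuffle. It is stated in Algorithm 1 for $P$ threads. We assume $n=2N$ and $N=P\ell$, which can be arranged by adding independent dummy coordinates. For a damping parameter $\eta\ge1$, let

$$D=\operatorname{diag}(D_i),\qquad D_i=L_i+\eta\gamma P\|x_i\|^2 .$$

> **Algorithm 1: RiffleCD for minimizing (1)**
>
> 1. Draw a uniformly random layout. Let $\pi_e(t)$ be the coordinate in slot $t\in\mathbb Z_N$ of half $e\in\{1,2\}$.
> 2. Initialize $\alpha$ and $v=A\alpha$.
> 3. **For** each epoch:
> 4. &emsp;Draw independent uniform offsets $s_1,s_2\in\mathbb Z_N$.
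> 5. &emsp;**Parfor** $p=1,\dots,P$, starting from $v_p=v$:
> 6. &emsp;&emsp;**For** $t=(p-1)\ell,\dots,p\ell-1$, and for each $t$ **for** $e=1,2$:
> 7. &emsp;&emsp;&emsp;$j=\pi_e(t+s_e)$
> 8. &emsp;&emsp;&emsp;$\Delta_j=-\big[x_j^\top\big(\nabla f(v)+\gamma P(v_p-v)\big)+g_j'(\alpha_j)\big]/D_j$
> 9. &emsp;&emsp;&emsp;$\alpha_j\leftarrow\alpha_j+\Delta_j$ and $v_p\leftarrow v_p+\Delta_jx_j$
> 10. &emsp;$v\leftarrow v+\sum_p(v_p-v)$

### 4.1 Riffled Scans

Each epoch cuts both halves of memory at random and interleaves them perfectly, so every coordinate is updated exactly once. With two resident lines per thread, an epoch loads $n/B+O(P)$ lines of $\alpha$. This holds for every $B$ simultaneously. The columns of $A$ are read in the same pattern.

The second stream helps for the following reason. When columns are strongly correlated, an update effectively compares a coordinate with the few that were updated just before it. A single scan only compares neighbours in memory. A riffle compares each coordinate with a uniformly random partner from the other half.

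### 4.2 Data Parallelism

As in SySCD, each thread works on the CoCoA model [11] with its own replica of $v$. Step 8 is a coordinate gradient step on that model. The offsets also re-partition the coordinates across threads.

For $P=1$ and $f(v)=\frac\gamma2\|v-y\|^2$, the method is ordinary coordinate descent. If the $g_i$ are quadratic with $g_i''=L_i$, then $\eta=1$ gives exact Gauss–Seidel steps.

### 4.3 Convergence Analysis

**Theorem 2.** *Fix $\eta\ge1$ and $\delta\in(0,1/2]$, and let $\tau=\log(n/\delta)$. With probability at least $1-\delta$ over the layout, the following holds for all $\alpha$ simultaneously. One epoch of Algorithm 1 maps $\alpha$ to a point $\alpha^+$ with*

$$\mathbb E_{s_1,s_2}\big[F(\alpha)-F(\alpha^+)\big]\ \ge\ \frac{c}{(1+\tau/\eta)^2}\;\nabla F(\alpha)^\top\Big(D+\frac{\eta\gamma}{\tau}A^\top A\Big)^{-1}\nabla F(\alpha),\tag{2}$$

*where $c>0$ is an absolute constant.*

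*Proof sketch.* An epoch solves a triangular system with right-hand side $-\nabla F(\alpha)$. By duality, it suffices to write each test vector as an average over the offsets of vectors on which the transposed system is small. This use of the freedom to decompose a vector follows the theory of subspace correction [12].

We cut time into intervals separately for each eigendirection of the normalized data, with lengths inversely proportional to the eigenvalues. Each stream then cancels the fluctuation of the other stream's contribution on all these intervals. The corrections have mean zero because the offsets are independent.

Since the eigendirections are orthogonal, one matrix concentration bound controls all time scales together. The interactions that remain lie within intervals and have norm $O(\tau)$. Appendix A.2 gives the full proof. ∎

Call $F$ *$H$-strongly convex* if $F(\alpha+\Delta)\ge F(\alpha)+\nabla F(\alpha)^\top\Delta+\frac12\Delta^\top H\Delta$ for all $\alpha,\Delta$.

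**Corollary 3.** *Suppose $F$ is $H$-strongly convex both for $H=\kappa^{-1}\operatorname{diag}(L_i+\gamma P\|x_i\|^2)$ and for $H=\chi^{-1}\gamma A^\top A$. On the event of Theorem 2, the number of epochs needed for $\mathbb E[\varepsilon]\le\epsilon\,\varepsilon_0$ is*

$$O\big((\tau\kappa+\chi)\log(1/\epsilon)\big)\ \text{ for }\eta=\tau,\qquad O\big((\tau^2\kappa+\tau\chi)\log(1/\epsilon)\big)\ \text{ for }\eta=1 .$$

For a single thread and a quadratic with unit diagonal, $\kappa$ has its earlier meaning and $\chi=1$. The term $\chi$ is the price of linearizing $f$ once per epoch, which SySCD does too. If the $g_i$ are $\mu$-strongly convex, one can always take $\chi=\gamma\|A\|^2/\mu$.

For ridge regression with $g_i''=\mu$ and $\|x_i\|\le R$, inequality (2) with $\eta=\tau$ directly gives $O\big((1+\tau\gamma PR^2/\mu)\log(1/\epsilon)\big)$ epochs. This bound involves neither $B$ nor $\|A\|$.

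## 5 Evaluation

Our evaluation is analytical; we report no experiments. We first show that the logarithm in Corollary 3 cannot be removed by a better analysis or by different damping.

**Proposition 4.** *Let $P=1$ and $\kappa\ge2$. There is a quadratic with unit diagonal and $\lambda_{\min}=1/\kappa$ with the following property. With probability $1-o(1)$ over the layout, some starting point requires $\Omega(\kappa\log n)$ epochs to reach $\varepsilon\le\varepsilon_0/4$, for all offsets and all $\eta\ge1$.*

The table compares worst-case bounds for a constant-factor reduction on quadratics with unit diagonal.

| Order | Epochs | Total cost | Source |
|---|---|---|---|
| Independent or reshuffled | $\Theta(\kappa)$ | $O(n\kappa)$ | [2, 3] |
| One scan, exact steps | $\Omega(n^2\kappa)$ | $\Omega(n^3\kappa/B)$ | [4] |
| One scan, any offsets and damping | $\Omega(n\kappa)$ | $\Omega(n^2\kappa/B)$ | Appendix A.1 |
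| One bucket at a time | $\Omega(B\kappa)$ | $\Omega(n\kappa)$ | Theorem 1(a) |
| RiffleCD, $\eta=\tau$ | $\Theta(\kappa\log n)$ | $\Theta(n\kappa\log n/B)$ | Corollary 3, Proposition 4 |

Let $M\ge2$ be polylogarithmic in $n$ and let $B\le n^{1/3}$. The first and last rows, together with Theorem 1(c), show that the optimal cost of an oblivious schedule on a random layout is

$$\frac nB\,\kappa\,\min\{B,\log n\}$$

up to a factor $O(\log\log n)$. The worst-case gain therefore appears for large transfer units, such as pages or disk blocks. For constant $B$, Theorem 1(c) rules out more than a constant gain.

**Remark (Scope).** The cost excludes the initial shuffle and accesses to the replicas of $v$. The good event in Theorem 2 depends only on $A$, the $L_i$ and $(\eta,\gamma,P)$, so one shuffle serves all labels and starting points. The constants are not optimized. We do not cover $g_i$ with unbounded curvature, such as the Lasso penalty or the duals of the hinge and logistic losses.

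## 6 Conclusion

The worst-case conflict between locality and convergence is severe for one stream and only logarithmic for two. A single shuffle and two random offsets per epoch bring sequential scans within a tight logarithmic factor of fully random coordinate descent. It remains open to close the $\log\log n$ gap for general schedules and to treat nonsmooth $g_i$.

## A Appendix

### A.1 Lower Bounds

Put $\lambda=1/\kappa\le1/2$. Partition the coordinates into groups, at least one of size two or more, and let

$$F(\alpha)=\frac{1-\lambda}2\sum_{\text{groups }S}\Big(\sum_{i\in S}\alpha_i\Big)^2+\frac\lambda2\|\alpha\|^2 .$$

This has the form (1) with $f=\frac12\|\cdot\|^2$ and $g_i(\alpha_i)=\lambda\alpha_i^2/2$. Its Hessian has unit diagonal and least eigenvalue $\lambda$, and $\min F=0$. Coordinates not assigned to a group below are singletons.

Fix a group $S$ and a subset $J\subset S$. Among the updates of coordinates in $S$, call a maximal consecutive stretch of updates in $J$ a *$J$-run*.

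**Lemma 5.** *Let $J,J'\subset S$ be disjoint sets of size $k$, and start from $\mathbf 1_J-\mathbf 1_{J'}$. A schedule with at most $k\kappa/16$ $J$-runs fails.*

*Proof.* Let $\beta=-\frac{1-\lambda}\lambda\sum_{i\in S}\alpha_i$, which is initially zero. For $i\in S$ we have $\partial_iF=\lambda(\alpha_i-\beta)$. An update of $i$ therefore replaces the pair $(\alpha_i,\beta)$ by

$$\big(\alpha_i+\omega\lambda(\beta-\alpha_i),\ \ \beta+\omega(1-\lambda)(\alpha_i-\beta)\big).$$

Both entries are convex combinations of $\alpha_i$ and $\beta$. Hence $\beta$ and all $\alpha_i$ stay in $[-1,1]$, and $|\sum_S\alpha_i|\le2\lambda$ throughout.

A $J$-run changes $\sum_J\alpha_i$ and $\sum_S\alpha_i$ by the same amount, which is at most $4\lambda$ in absolute value. At the end, $\sum_J\alpha_i\ge3k/4$. Thus $F\ge\frac\lambda2\cdot\frac{9k}{16}=\frac9{32}\varepsilon_0$, since $\varepsilon_0=\lambda k$. ∎

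**Proof of Theorem 1(a).** Use a single group, and let $J$ consist of half of the lines. Each $J$-run needs its own load, so Lemma 5 applies with $k=n/2$. ∎

The same instance, with $J$ the first half of memory, gives the third row of the table. A single scan from any offset has at most two $J$-runs per epoch.

**Proof of Theorem 1(b) and (c).** Identify a group $S$ with the slots it occupies. We will choose $S$ and a line $b$ at random, independently of the schedule. Their joint law will be invariant under permutations of the lines and of the slots within lines. With $J=S\cap b$, they will satisfy

$$|J|\ge k,\qquad |J|\le|S\setminus J|\le G/M .\tag{3}$$

The starting point is the one in Lemma 5.

Between two consecutive $J$-runs there is an update in $S\setminus J$. Either $b$ is resident at that moment, or it must be loaded again. So the number of $J$-runs is at most the number of loads of $b$ plus the number of updates in $S\setminus J$ made while $b$ is resident.

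Fix a schedule of cost at most $X$. The line $b$ is uniform, so it is loaded at most $X/G$ times in expectation. There are at most $XB$ updates, and during each one fewer than $M$ other lines are resident. For a given line $b_1$ and a given slot outside it, symmetry bounds the probability that $b=b_1$ and the slot lies in $S$ by $\frac1G\cdot\frac{G/M}{n-B}$. The expected number of $J$-runs is therefore at most

$$\frac XG+\frac{XB}{n-B}\le\frac{3X}G .$$

By Markov's inequality and Lemma 5, the schedule fails with probability at least

$$1-\frac{48X}{Gk\kappa}.\tag{4}$$

For (b), let $S$ fill two random lines and let $b$ be a uniform choice between them. Then (3) holds with $k=B$. Apply (4), and fix a layout and a starting point by averaging.

For (c), put $w=M\log n$ and

$$m=\lfloor G/M\rfloor,\qquad k=\min\Big\{B,\Big\lfloor\frac{\log n}{8\log w}\Big\rfloor\Big\}\ \ge\ \frac1{16}\min\Big\{B,\frac{\log n}{\log w}\Big\}.$$

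Use one group $S$ of size $m$. For large $n$ we have $m\ge2B$. Call a line *crowded* if it contains at least $k$ members of $S$. We claim that a crowded line exists with probability $1-o(1)$.

Examine the first $\lfloor m/(2k)\rfloor\ge\sqrt n$ lines. In each, take $k$ disjoint parts of $\lfloor B/k\rfloor\ge B/(2k)$ slots. Expose each part slot by slot until a member of $S$ is found or the part is exhausted. At most $m/2$ members are ever exposed, so each exposed slot holds a member with conditional probability at least $m/(2n)$. A part thus contains a member with conditional probability at least

$$1-e^{-m/(4Gk)}\ \ge\ \frac m{8Gk}\ \ge\ \frac1{16w}\ \ge\ w^{-2}.$$

All $k$ parts of a line succeed with conditional probability at least $w^{-2k}\ge n^{-1/4}$. The probability that no line succeeds is at most $\exp(-n^{1/4})$, which proves the claim.

Condition on the existence of a crowded line and choose $b$ uniformly among the crowded lines. The invariance and (3) hold, so (4) finishes the proof. The value $c=1/4000$ works in all three parts. ∎

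**Proof of Proposition 4.** Let $k=\lfloor\frac18\log_2n\rfloor$, and form $\lfloor n/(8k)\rfloor$ groups of size $2k$. Expose the slots of their members one at a time. At most $n/4$ slots are used, so each member lands in the first half with conditional probability at least $1/4$. Each group therefore lies entirely in the first half with conditional probability at least $4^{-2k}\ge n^{-1/2}$. With probability $1-o(1)$, some group $S$ does.

Let $J$ be the first $k$ members of $S$ in memory order. Every epoch visits $S$ in a cyclic rotation of that order, so it has at most two $J$-runs. The step size is $1/(\lambda+\eta(1-\lambda))\le1$. By Lemma 5, more than $k\kappa/32$ epochs are needed. ∎

### A.2 Convergence Analysis

#### A.2.1 One Epoch as a Triangular System

Write $s=(s_1,s_2)$ and normalize by setting

$$a_i=(\eta\gamma P/D_i)^{1/2}x_i,\quad \tilde A=[a_1,\dots,a_n],\quad r=D^{-1/2}\nabla F(\alpha),\quad u=D^{1/2}(\alpha^+-\alpha).$$

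Then $\|a_i\|\le1$. Let $W_s(i,j)=a_i^\top a_j$ if $i$ and $j$ belong to the same thread and $i$ is updated before $j$. Let $W_s(i,j)=0$ otherwise. Step 8 of Algorithm 1 says exactly that

$$r=-(I+W_s^\top/\eta)\,u .\tag{5}$$

Let $\Delta_{[p]}$ be the update of thread $p$. By smoothness, $\|A\Delta\|^2\le P\sum_p\|A\Delta_{[p]}\|^2$ and $L_i+\gamma P\|x_i\|^2\le D_i$, we obtain

$$F(\alpha^+)-F(\alpha)\ \le\ r^\top u+\tfrac12\|u\|^2+\tfrac1\eta u^\top W_su\ =\ -\tfrac12\|u\|^2 .\tag{6}$$

#### A.2.2 One Time Scale per Direction

Restrict to the span of the $a_i$ and choose an orthonormal basis in which

$$\frac1n\sum_ia_ia_i^\top=\operatorname{diag}(\sigma_1,\dots,\sigma_d),\qquad 0<\sigma_m\le1,\quad d\le n .$$

Set $\rho=2000\tau$. We call $t\in\{0,\dots,N-1\}$ a *tick* and $q=(t,e)$ a *step*, and we order steps lexicographically. Step $q$ updates the coordinate $j(q)=\pi_e(t+s_e)$. Each thread owns a *window* of $\ell$ consecutive ticks.

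Call direction $m$ *heavy* if $\ell\sigma_m\ge\rho$. For heavy $m$, cut each window into intervals with lengths between $\lceil\rho/\sigma_m\rceil$ and $2\lceil\rho/\sigma_m\rceil$. For any other $m$, each window is a single interval. A *cell* is a pair $(m,I)$ in which $I$ is an interval for direction $m$. There are at most $n^2$ cells, and

$$|I|\sigma_m\le4\rho\ \text{ for all cells},\qquad |I|\sigma_m\ge\rho\ \text{ for heavy cells}.\tag{7}$$

For $q=(t,e)$, define a vector indexed by cells by

$$\phi(q,i)_{m,I}=a_{im}\mathbf 1[t\in I].$$

Each direction contributes once, so $\|\phi(q,i)\|=\|a_i\|\le1$. Also $\frac1n\sum_i\phi(q,i)\phi(q,i)^\top=\operatorname{diag}(\sigma_m\mathbf 1[t\in I])$.

We index columns by steps or by coordinates interchangeably, using the bijection $j$. Let $\hat\Phi$ have columns $\phi(q,j(q))$. Let $\Phi$ be its restriction to the rows of heavy cells. Write $\hat\Phi=\hat\Phi_1+\hat\Phi_2$ and $\Phi=\Phi_1+\Phi_2$, where the subscript $e$ keeps the columns of half $e$ and sets the others to zero.

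Finally, let $K_m(q,q')=1$ if $q<q'$ and their ticks lie in the same interval for direction $m$. Let $K_m(q,q')=0$ otherwise. The interactions within intervals form the matrix

$$\Gamma_s(q,q')=\sum_mK_m(q,q')\,a_{j(q),m}\,a_{j(q'),m}.$$

#### A.2.3 Concentration over the Layout

We use the following result [13, Corollary 10.3]. Let $(Z_{jk})$ be a $k_0\times k_0$ array of symmetric matrices of order $d_0$, with $\sum_{j,k}Z_{jk}=0$ and $\|Z_{jk}\|\le R$. Put $\varsigma^2=\frac1{k_0}\|\sum_{j,k}Z_{jk}^2\|$. For a uniform permutation $\pi$ and $x\ge0$,

$$\Pr\Big[\lambda_{\max}\Big(\sum_jZ_{j\pi(j)}\Big)\ge x\Big]\le d_0\exp\Big(\frac{-x^2}{12\varsigma^2+4\sqrt2Rx}\Big).$$

Now suppose $0\preceq Y_{jk}\preceq RI$ and that $\bar Y=\frac1{k_0}\sum_{j,k}Y_{jk}$ has norm at most $\nu$. Take $Z_{jk}=\pm(Y_{jk}-\bar Y/k_0)$. Then $\|Z_{jk}\|\le R$ and $\sum Z_{jk}^2=\sum Y_{jk}^2-\bar Y^2$, so $\varsigma^2\le R\nu$. Hence

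$$\Pr\Big[\Big\|\sum_jY_{j\pi(j)}-\bar Y\Big\|\ge\nu/8\Big]\le2d_0\,e^{-\nu/(1000R)} .\tag{8}$$

**Lemma 6.** *With probability at least $1-\delta$ over the layout, for all offsets $s$ and both halves $e$,*

$$\tfrac\rho2I\preceq\Phi_e\Phi_e^\top\preceq5\rho I\qquad\text{and}\qquad\|\Gamma_s\|\le56\rho .$$

*Proof.* Fix $s$. Then $j$ is a uniform bijection from steps to coordinates.

*The two streams.* Apply (8) to $Y_{qi}=\phi(q,i)\phi(q,i)^\top$ for steps $q$ of half $e$, and $Y_{qi}=0$ for the other steps. The mean is $\operatorname{diag}(|I|\sigma_m)$, so we can take $R=1$ and $\nu=4\rho$. Outside the exceptional events of (8),

$$\|\hat\Phi_e\hat\Phi_e^\top-\operatorname{diag}(|I|\sigma_m)\|\le\rho/2\qquad(e=1,2).\tag{9}$$

With (7), this gives the first claim and $\|\hat\Phi\|^2\le10\rho$.

*Partial sums.* Define a vector indexed by pairs $(q,m)$ by

$$\psi(q',i)_{q,m}=\sqrt{\sigma_m}\,K_m(q,q')\,a_{im},$$

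and let $\Psi$ have columns $\psi(q',j(q'))$. An interval $I$ contains $2|I|$ steps. By (7), $\|\psi(q',i)\|^2\le8\rho$ and $\sigma_m\|K_m\|\le8\rho$. The mean of $\Psi\Psi^\top$ is block diagonal with blocks $\sigma_m^2K_mK_m^\top$. So (8), with $R=8\rho$ and $\nu=64\rho^2$, gives

$$\|\Psi\|^2\le72\rho^2\tag{10}$$

outside its exceptional event.

*Decoupling.* We use the standard decoupling device, as in [14]. Fix a set $E$ of $N$ steps. Let $\Gamma^E$ be the submatrix of $\Gamma_s$ with rows in $E$ and columns in $E^c$.

Condition on the restriction of $j$ to $E^c$. Suppose that the column submatrices indexed by $E^c$ satisfy $\|\hat\Phi_{E^c}\|^2\le10\rho$ and $\|\Psi_{E^c}\|^2\le72\rho^2$. This event is determined by the conditioning and is implied by (9) and (10). The restriction of $j$ to $E$ is a uniform bijection onto the remaining $N$ coordinates.

Row $q$ of $\Gamma^E$ is $\theta(q,j(q))$, where

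$$\theta(q,i)=\sum_ma_{im}\,\beta_{q,m},\qquad\beta_{q,m}=\big(K_m(q,q')\,a_{j(q'),m}\big)_{q'\in E^c}.$$

Entry $q'$ of $\theta(q,i)$ equals $\mathbf 1[q<q']\,\phi(q,i)^\top\phi(q',j(q'))$. Therefore $\|\theta(q,i)\|^2\le10\rho$. Extending the sums to all steps and all coordinates bounds the conditional mean of $(\Gamma^E)^\top\Gamma^E$ by

$$\frac1N\sum_{q,i}\theta(q,i)\theta(q,i)^\top=2\sum_{q,m}\sigma_m\beta_{q,m}\beta_{q,m}^\top=2\Psi_{E^c}^\top\Psi_{E^c}\preceq144\rho^2I .$$

Now (8), with $R=10\rho$ and $\nu=144\rho^2$, gives $\|\Gamma^E\|\le13\rho$ outside its exceptional event.

For fixed $s$ and $E$, the four applications of (8) have total exceptional probability at most $\zeta=8n^2e^{-\rho/250}$. By Markov's inequality, except with probability $n\zeta$, at most a $1/n$ fraction of the sets $E$ have $\|\Gamma^E\|>13\rho$. We always have $\|\Gamma^E\|\le n$, because its entries are at most $1$ in absolute value.

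The diagonal of $\Gamma_s$ is zero. For a uniform $E$, each off-diagonal entry belongs to $\Gamma^E$ with the same probability $N^2/(n(n-1))\ge1/4$. Hence

$$\|\Gamma_s\|\le4\,\mathbb E_E\|\Gamma^E\|\le4(13\rho+1)\le56\rho .$$

A union bound over the offsets leaves a failure probability of at most $N^2(n+1)\zeta\le4n^5(\delta/n)^8\le\delta$. ∎

#### A.2.4 Cancellation between the Streams

Fix a layout as in Lemma 6. From now on, expectations are over $s$ only.

**Lemma 7.** *For every $h\in\mathbb R^n$ there are vectors $h_s\in\mathbb R^n$ with*

$$\mathbb E\,h_s=h,\qquad W_sh_s=\Gamma_sh_s,\qquad\mathbb E\|h_s\|^2\le400\Big(\|h\|^2+\frac{\|\tilde Ah\|^2}{P\rho}\Big).$$

*Proof.* If no direction is heavy, then $W_s=\Gamma_s$ and we take $h_s=h$. Otherwise, index columns by coordinates. Then $\Phi_e$ depends only on $s_e$. The matrix $\Phi_e^+=\Phi_e^\top(\Phi_e\Phi_e^\top)^{-1}$ maps into vectors supported on half $e$, and

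$$\Phi\Phi_e^+=I,\qquad\|\Phi_e^+\|^2\le2/\rho .$$

Define two linear maps from $\mathbb R^d$ to vectors indexed by heavy cells:

$$(Uz)_{m,I}=\frac{|I|}Nz_m,\qquad(Vz)_{m,I}=\frac{z_m}P\,\mathbf 1[I\text{ is the first interval of its window}].$$

For both maps, the entries sum over $I$ to $z_m$. Both have norm at most $P^{-1/2}$. Each coordinate is updated at a uniformly random tick, so $\mathbb E\Phi=U\tilde A$.

Let $z=\tilde Ah$, and put

$$y=(V-U)z,\qquad h'=h-\mathbb E[\Phi_1^+]y .$$

For heavy $m$, the rows $(m,I)$ of $\Phi$ sum over $I$ to row $m$ of $\tilde A$. Hence $(\tilde A\Phi_1^+y)_m=\sum_Iy_{m,I}=0$, and so $U\tilde Ah'=Uz$. Define

$$\xi_e=(\Phi_e-\mathbb E\Phi_e)h',\qquad h_s=h'+\Phi_1^+(y-\xi_2)-\Phi_2^+\xi_1 .$$

*Mean.* The vector $\xi_2$ has mean zero and is independent of $\Phi_1^+$. The same holds with the halves exchanged. Thus $\mathbb Eh_s=h'+\mathbb E[\Phi_1^+]y=h$.

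*Cancellation.* We have

$$\Phi h_s=\Phi h'+y-\xi_1-\xi_2=U\tilde Ah'+y=Vz .$$

So the sum of $a_{j(q'),m}(h_s)_{j(q')}$ over the steps $q'$ of an interval for direction $m$ vanishes, unless that interval is the first in its window. For non-heavy $m$, every interval is the first in its window. Now

$$(W_sh_s)_{j(q)}=\sum_ma_{j(q),m}\sum_{q'>q\text{ in the window of }q}a_{j(q'),m}\,(h_s)_{j(q')}.$$

In the inner sum, every interval after the one containing $q$ contributes zero. What remains is $(\Gamma_sh_s)_{j(q)}$.

*Norm.* Put $b=\sqrt{2/\rho}\,\|y\|\le2\sqrt2\,\|z\|/\sqrt{P\rho}$. Then $\|\Phi_1^+y\|\le b$ and $\|h'\|\le\|h\|+b$. The halves are disjoint, so

$$\mathbb E\|\xi_1\|^2+\mathbb E\|\xi_2\|^2\le5\rho\|h'\|^2,\qquad\mathbb E\|\Phi_1^+\xi_2+\Phi_2^+\xi_1\|^2\le10\|h'\|^2 .$$

By the triangle inequality,

$$(\mathbb E\|h_s\|^2)^{1/2}\le(1+\sqrt{10})\|h'\|+b\le5\|h\|+17\|z\|/\sqrt{P\rho}.$$

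Cauchy–Schwarz gives the stated bound. ∎

#### A.2.5 Overall Rate

**Proof of Theorem 2.** By (5) and Lemma 7, every $h$ satisfies

$$r^\top h=\mathbb E[r^\top h_s]=-\mathbb E\big[u^\top(I+\Gamma_s/\eta)h_s\big].$$

Let $\Lambda=I+\tilde A^\top\tilde A/(P\rho)$. Cauchy–Schwarz and Lemmas 6 and 7 give

$$(r^\top h)^2\le400\,(1+56\rho/\eta)^2\;\mathbb E\|u\|^2\;h^\top\Lambda h .$$

Choose $h=\Lambda^{-1}r$ and apply (6) to obtain

$$\mathbb E[F(\alpha)-F(\alpha^+)]\ \ge\ \frac{r^\top\Lambda^{-1}r}{800\,(1+56\rho/\eta)^2}.$$

Finally, $r^\top\Lambda^{-1}r=\nabla F(\alpha)^\top(D+\eta\gamma A^\top A/\rho)^{-1}\nabla F(\alpha)$. Since $\rho=2000\tau$, this proves (2). ∎

**Proof of Corollary 3.** Let $H_\eta=D+\eta\gamma A^\top A/\tau$ and $\Theta=\eta\kappa+\eta\chi/\tau$. We have $D\preceq\eta\operatorname{diag}(L_i+\gamma P\|x_i\|^2)$. Averaging the two strong convexity inequalities with weights $\eta\kappa/\Theta$ and $\eta\chi/(\tau\Theta)$ shows that $F$ is $(H_\eta/\Theta)$-strongly convex. Minimizing the resulting lower bound gives

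$$\nabla F(\alpha)^\top H_\eta^{-1}\nabla F(\alpha)\ge2\varepsilon/\Theta .$$

By (2), each epoch multiplies $\mathbb E[\varepsilon]$ by at most $1-2c/\big((1+\tau/\eta)^2\Theta\big)$. Substituting $\eta=\tau$ and $\eta=1$ gives the two claims. ∎
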